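# Single Index Regression Models with Left-truncated Data When the Truncation Variable Is Not Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a single index mean regression can be recovered from left-truncated data when the truncation variable is unrecorded and may depend arbitrarily on the response. We show that for almost every smooth error law, in the sense of prevalence, the index, the link and the population distribution are identified. A penalized minimum distance estimator converges at the rate $n^{-1/2+O(1/k)}$ when the density has $k$ derivatives. For almost every analytic density with $d\ge2$ covariates, the locally minimax rate is $n^{-1/2}\exp\{(c_0+o(1))(\log n)^{1/d}\}$. The constant $c_0$ is explicit, and the estimator attains it adaptively.

**Keywords:** Single index model, left-truncated data, dependent truncation, prevalence, minimax rate

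## 1. Introduction

The single index model describes the mean of a response through one linear combination of the covariates:
$$Y=g(\theta_0^TX)+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0.\tag{1.1}$$
Here $X\in\mathbb R^d$ with $d\ge2$, the unit vector $\theta_0$ and the link $g$ are unknown, and the law of $\epsilon$ may depend on all of $X$. For complete data, see Ichimura [17] and Härdle et al. [13].

Under left truncation, a unit is sampled only if $Y\ge T$. When $T$ is recorded and independent of $(X,Y)$, its distribution can be estimated by the product-limit method (Lynden-Bell [21], Woodroofe [23], Stute and Wang [22]). Kong et al. [18] used this estimate to reweight least squares in (1.1), and gave a $\sqrt n$-expansion for the index. They left dependent truncation open, suggesting the copula approach of Chaieb et al. [6].

We ask a more basic question: *is the truncation variable needed at all?* Without it, the data form a response-biased sample with unknown selection probabilities. The results we know for such samples restrict the whole conditional law of the response:

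- Chen [7] treated parametric models.
- Chen et al. [8] estimated the index in a monotone transformation model with errors independent of $X$.
- Zhang et al. [24] studied identification under independent noise.
- Kouridakis et al. [19] considered linear regression with Gaussian noise and an unknown truncation set.
- Andrews and Kasy [3] identified publication probabilities from Gaussian estimates with varying, known standard errors.

D'Haultfœuille [12] avoided such restrictions, but used instruments that are also observed for the unselected units.

We show that the mean restriction (1.1) almost always suffices by itself, and that in the analytic case the loss of $T$ costs less than any power of $n$. We also determine that cost, including its leading constant. To our knowledge, neither the identification nor the rates were known. Andrews [2] and Chen et al. [9] proved that completeness conditions hold generically. Those results concern injectivity of linear operators and give no rates, whereas our equation is nonlinear in the unknowns.

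Our proofs use several familiar ideas. Combining prevalence with covering numbers to obtain a stable inverse follows Hunt and Kaloshin [15]. The net argument for rectangular random matrices is standard (Litvak et al. [20]). Approximation by random subspaces, which underlies our lower bound, was studied by Hinrichs et al. [14].

Section 2 describes the data and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminary

### 2.1. Background for left-truncated data

Let $X\in\mathfrak X=[-1,1]^d$ and $Y\in[-1,1]$ have joint law $H$. Integrals, densities, inner products and the norms $\|\cdot\|_q$ on a cube refer to the uniform *probability* measure. The Euclidean norm is $\|\cdot\|$, and $h_\theta(x)=h(\theta^Tx)$.

Our only assumption on the truncation is
$$\mathbb P(T\le Y\mid X,Y)=\pi(Y)$$
for some unknown measurable $\pi:[-1,1]\to(0,1]$. Under independent truncation, $\pi$ is the distribution function of $T$. In general it need not be monotone or continuous. We observe $n$ independent pairs $(U_i,V_i)$ with law
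$$H^*(dx,dy)=\alpha^{-1}\pi(y)H(dx,dy),\qquad \alpha=\mathbb P(T\le Y).$$

A *structure* $S_1=(H_1,\theta_1,g_1,\pi_1)$ consists of any law $H_1$ on $\mathfrak X\times[-1,1]$ satisfying (1.1) with index $\theta_1$ and a measurable link $g_1$, together with any $\pi_1$ as above. We may take $|g_1|\le1$. Since the sign of an index is immaterial, we put
$$D(\theta,\theta_1)=\min\{\|\theta-\theta_1\|,\|\theta+\theta_1\|\}.$$

Let $P_l$ be the Legendre polynomials with $P_l(1)=1$. For a multi-index $j$, write $P_j(x)=\prod_iP_{j_i}(x_i)$ and $|j|=\sum_ij_i$. In any number of variables, $\mathcal P_m$ is the space of polynomials of total degree at most $m$, and $\Pi_m$ is the orthogonal projection onto it.

### 2.2. Estimators

If $w$ is proportional to $1/\pi$, then
$$\mathbb E\big[w(V)\{V-g(\theta_0^TU)\}\mid U\big]=0.$$
This is an equation in $d\ge2$ variables, while its unknown functions have one variable each. We therefore estimate them jointly. For an integer $K$ and $\lambda_n=K^{d+2}/n$, set
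$$M_n(\theta,h,w)=\sum_{|j|\le2K}\Big[\frac1n\sum_{i=1}^nw(V_i)\{V_i-h(\theta^TU_i)\}\frac{P_j(U_i)}{\|P_j\|_2}\Big]^2+\lambda_n\|w\|_2^2.\tag{2.1}$$
Let $(\hat\theta_n,\hat g_n,\hat w_n)$ be a measurable minimizer over unit vectors $\theta$ and univariate $h,w\in\mathcal P_K$ with $\|h_\theta\|_\infty\le1$ and $\int w=1$. We estimate the regression function $\gamma(x)=g(\theta_0^Tx)$ by $\hat\gamma_n(x)=\hat g_n(\hat\theta_n^Tx)$.

**Remark 2.1.** This is a penalized sieve minimum distance estimator in the sense of Ai and Chen [1] and Chen and Pouzo [10]. The weight $w$ may change sign. This is what allows a polynomial to correct for a nonsmooth $\pi$.

## 3. Main Results

Let $f$ be the density of $X$. A joint density with marginal $f$ satisfies (1.1) exactly when
$$p(x,y)=f(x)\{1+3\gamma(x)y\}+e(x,y),\qquad\int e\,dy=\int ye\,dy=0.\tag{3.1}$$
Thus $e$ parametrizes the conditional error law. For $u=\sum_ju_jP_j$ and $r>0$, put $|u|_r=\sum_j|u_j|e^{r|j|}$.

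We use the following conditions, of which (C2) and (C3) are alternatives.

**(C1)** The density $f$ is positive, $\gamma$ is not constant, and $\|\gamma\|_\infty<1$.

**(C2)** For an integer $k\ge1$, $f$ and $g$ are $C^k$, and $e\in\mathcal B:=C^k(\mathfrak X\times[-1,1])$.

**(C3)** For some $a,b>0$, we have $|f|_a<\infty$, the link $g$ is a power series about $0$ with radius of convergence greater than $\sqrt d\,e^a$, and
$$e\in\mathcal B:=\Big\{\sum_{j,l}u_{jl}P_j(x)P_l(y):\ \sum_{j,l}|u_{jl}|e^{a|j|+bl}<\infty\Big\}.$$

**(C4)** $\tau=\inf\pi>0$.

In (C3), $a$ and $b$ measure analyticity in the covariates and in the response. Every function analytic on the closed cube belongs to such a space for some $a,b$. Polynomial, trigonometric and exponential links are allowed. Condition (C4) plays the role of the support condition $a_G<a_F$ in [18].

Fix $f,g,\theta_0$. Let $\mathcal E$ be the separable Banach space of $e\in\mathcal B$ satisfying the constraints in (3.1). The set $\{e:p>0\}$ is open. It is nonempty, as one sees by mixing two positive polynomial densities with means near $\pm1$.

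A statement holds for **almost every $p$** if it holds whenever $p>0$ and $e\notin\mathcal Z$, where $\mathcal Z$ is a Borel set such that, for some probability measure $\mu$ on $\mathcal E$,
$$\mu(\mathcal Z-e_0)=0\quad\text{for all }e_0\in\mathcal E.$$
This is prevalence in the sense of Christensen [11] and Hunt et al. [16]. In finite dimensions it means Lebesgue almost everywhere. Our exceptional sets do not depend on $\pi$.

**Theorem 3.1.** *Assume (C1) and either (C2) or (C3). For almost every $p$ and every $\pi$, each structure $S_1$ with $H_1^*=H^*$ satisfies*
$$H_1=H,\qquad\theta_1=\pm\theta_0,\qquad g_1(\theta_1^Tx)=\gamma(x)\ \text{ a.e.},$$
*and $\pi_1/\pi$ is a.e. constant.*

No smoothness or genericity is required of the competing structure $S_1$.

**Theorem 3.2.** *Assume (C1), (C2) and (C4), and take $K=\lceil n^{1/(2k+d+2)}\rceil$. For almost every $p$, the error*
$$D(\hat\theta_n,\theta_0)+\|\hat\gamma_n-\gamma\|_1$$
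*tends to zero in probability. Moreover, it is $O_{\mathbb P}(n^{-1/2+C_d/k})$, where $C_d$ depends only on $d$.*

In the analytic case we find the optimal rate. Define
$$r_n(c)=n^{-1/2}\exp\{c(\log n)^{1/d}\},\qquad c_0=a\Big(\frac{d!}{2b}\Big)^{1/d}.$$
Let $\mathcal N_n$ be the set of all structures with $\inf\pi_1\ge\tau/2$ and $\chi^2(H_1^*\,\|\,H^*)\le1/n$. Write $\mathbb P_1$ for the law of the sample under $S_1$, and $\gamma_1(x)=g_1(\theta_1^Tx)$.

**Theorem 3.3.** *Assume (C1), (C3) and (C4), and take $K=\lceil\log^2n\rceil$. For almost every $p$, the following hold.*

*(i) If $c>c_0$, then*
$$\sup_{S_1\in\mathcal N_n}\mathbb P_1\big\{D(\hat\theta_n,\theta_1)+\|\hat\gamma_n-\gamma_1\|_1>r_n(c)\big\}\to0.$$

*(ii) If $0<c<c_0$, then, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\sup_{S_1\in\mathcal N_n}\mathbb P_1\{D(\tilde\theta_n,\theta_1)>r_n(c)\}\ge\frac12.$$
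*The same bound holds for estimating $\gamma_1$ in $L^1$.*

*(iii) Part (ii) remains true if $T$ is recorded but its dependence on $Y$ is unrestricted. If $\pi\in C^1$ and $\min\pi'>0$, it also remains true when $T$ is unrecorded but known to be independent of $(X,Y)$.*

**Remark 3.1.** The estimator in Theorem 3.3 uses none of $a$, $b$ and $\tau$. Since $d\ge2$, its rate is $n^{-1/2+o(1)}$. By (ii), however, no rate $n^{-1/2}(\log n)^C$ is attainable locally uniformly.

**Remark 3.2.** The constant has a simple interpretation. The sample resolves about $L=\log n/(2b)$ Legendre coefficients of the weight. Changing these can imitate a rotation of the index in all covariate coefficients up to degree $m$, where $m^d/d!\approx L$. Only a fraction $e^{-am}$ of the rotation remains visible.

## 4. Examples

The first two models show that an exceptional set is necessary. The third gives laws to which the theorems apply.

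**Model 1.** Let $f=1$, $\gamma=x_1/40$ and $\gamma_1=1/6+x_2/40$. Set
$$p=1+3\gamma y+15\{\gamma_1(1+\gamma/2)-\gamma-1/6\}P_2(y).$$
This is a positive polynomial density with regression function $\gamma$. Truncate it by an independent $T\sim U(-2,1)$, so that $\pi\propto1+y/2$. Direct integration shows that $H^*$ has regression function $\gamma_1$. Hence the data are equally well explained by an orthogonal index and no truncation.

**Model 2.** Suppose that the whole law of $Y$ given $X$ depends only on $\theta_0^TX$. Multiplying the density by $1+y/2$ preserves this property and strictly increases the regression function. The link is therefore not identified. Variation of the error law along the level sets of the index is what reveals the truncation.

**Model 3.** Let $d=2$, $a=b$, $f=1$ and $g(s)=(\sin s)/4$. Draw $e$ from the Gaussian series (A.4) below, conditioned on $p>0$. The proofs show that, with probability one, the resulting law is identified and its optimal rate under (C4) is $n^{-1/2}\exp\{(1+o(1))\sqrt{a\log n}\}$.

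## 5. Concluding Remarks

For almost every smooth law, the single index restriction determines its own truncation correction. No record of $T$ and no copula are needed. For the analytic classes in (C3), the rate is slower than $n^{-1/2}$ by the factor $\exp\{(c_0+o(1))(\log n)^{1/d}\}$.

Our results are asymptotic and assume compact support. The exponent in Theorem 3.2 is not claimed to be sharp. We have not derived a limit distribution or studied the numerical minimization of (2.1).

## Appendix: Technical Proofs

Constants $c,C>0$ may change from line to line, and $C_d$ depends only on $d$. Define
$$Bw(x)=\int w(y)p(x,y)\,dy,\qquad Aw=B(yw)-\gamma Bw,\qquad R(\theta,h,w)=B(yw)-h_\theta Bw.$$
Since $B1=f$ and $A1=0$,
$$R(\theta,h,1+\delta)=A\delta+(\gamma-h_\theta)(f+B\delta).\tag{A.1}$$

### A.1. Norms and Gaussian perturbations

Products of Legendre polynomials are convex combinations of Legendre polynomials [4]. Hence $|\cdot|_r$ and the norm in (C3) are submultiplicative. Under (C3), it follows that $|g_\theta|_a$ and $|g'_\theta|_a$ are finite for every unit $\theta$. The dual norm of $|\cdot|_r$ is $|u|_r^*=\sup_je^{-r|j|}|\langle u,P_j\rangle|$.

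Let $\|\cdot\|_*$ be the dual norm of $C^k[-1,1]$ under (C2), and $|\cdot|_b^*$ under (C3). Then
$$\|A\delta\|_\infty+\|B\delta\|_\infty\le C\|\delta\|_*,\quad\text{and under (C3)}\quad|A\delta|_a+|B\delta|_a\le C\|\delta\|_*.\tag{A.2}$$

We use three classical facts about polynomials on a cube.

- Markov's inequality gives $\|\partial_iu\|_\infty\le N^2\|u\|_\infty$ for $u\in\mathcal P_N$.
- Functions bounded in $C^k$ have approximants in $\mathcal P_N$ with uniform error $O(N^{-k})$ and $C^1$ error $O(N^{1-k})$; see [5].
- For functions holomorphic and bounded on a fixed complex neighbourhood, both errors are $O(e^{-cN})$.

We also use two bounds for a Gaussian vector $Z\in\mathbb R^J$ with arbitrary mean, valid for $0<t\le1$.

**(G1)** If $\operatorname{Cov}Z\ge\sigma^2I$, then $\mathbb P(\max_i|Z_i|\le t\sigma)\le t^J$.

**(G2)** If $\operatorname{Cov}Z$ has $J_1$ eigenvalues at least $\sigma^2$, and $W$ is a subspace with $\dim W\le J_2$, then $\mathbb P(\operatorname{dist}(Z,W)\le t\sigma)\le t^{J_1-J_2}$.

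The first follows by bounding the density. For the second, project onto $W^\perp$. By interlacing, $J_1-J_2$ eigenvalues remain at least $\sigma^2$, and (G1) applies along their eigenvectors.

Fix a ball with centre $x_0$ and radius $2r_0$, in the interior of $\mathfrak X$, on which $|g'(\theta_0^Tx)|\ge c$. For orthonormal $\theta,v$ we use the grid
$$x_{ii'}=x_0+r_0(i\theta+i'v)/m,\qquad1\le i,i'\le m.$$

The measure $\mu$ will be the law of a series $\Xi$ in independent standard normal variables $\xi$.

Under (C2), enumerate $\cos(\pi y/2),\sin(\pi y/2),\cos(\pi y),\sin(\pi y),\ldots$ by frequency; only here does $\pi$ denote the circle constant. Apply $I-\Pi_1$ to obtain $\psi_1,\psi_2,\ldots$. Let $\chi$ be smooth, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. With $\beta=3\sqrt d/r_0$, put
$$\Xi=\sum_{m=2,4,8,\ldots}\ \sum_{l\le m}\ \sum_{\nu\in\mathbb Z^d}m^{-k-1/5}l^{-2}\,\xi_{ml\nu}\,\chi(\beta mx-\nu)\psi_l(y).\tag{A.3}$$
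The expected $C^k$ norm of level $m$ is $O(m^{-1/5}\sqrt{\log m})$, so the series converges in $\mathcal E$. At level $m$, each grid point has a bump that equals one there and vanishes at all other grid points. Under (C2), $m$ is always dyadic.

Under (C3), set $\psi_l=P_{l+1}$ and
$$\Xi=\sum_j\sum_{l\ge2}e^{-a|j|-bl}(1+|j|)^{-d-1}l^{-2}\,\xi_{jl}P_j(x)P_l(y).\tag{A.4}$$
This series also converges in $\mathcal E$. In both cases, an integrable function orthogonal to every $\psi_l$ is affine.

In Lemmas A.1, A.2 and A.4 we fix any $e_0\in\mathcal E$, take $e=e_0+\Xi$, and prove the assertion almost surely. The nets used do not depend on $e$, and the failure events defined through them are Borel. This proves the assertions for almost every $p$.

### A.2. Uniqueness of the weight

**Lemma A.1.** *For almost every $p$, if $w\in L^1$, $\|\theta\|=1$, $h$ is measurable with $|h|\le1$, and $R(\theta,h,w)=0$ a.e., then $w$ is constant.*

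*Proof:* Normalize $\|w\|_1\le1$. If $w$ is not constant, then $(y-c)w$ is not affine for any $|c|\le1$, because $1/(y-c)$ is not integrable. By compactness in $c$, there is an integer $N$ with
$$\min_{|c|\le1}\max_{l\le N}|\langle(y-c)w,\psi_l\rangle|\ge1/N.\tag{A.5}$$
It suffices to exclude such solutions for each fixed $N$.

For almost every $s$, continuity gives $B(yw)=h(s)Bw$ throughout the slice $\theta^Tx=s$. Passing to limits, on every slice of the open cube we have $B(yw)=cBw$ for some $c\in[-1,1]$. Thus a solution gives, for every $m$, numbers $c_1,\ldots,c_m\in[-1,1]$ such that
$$Z_{ii'}:=\int(y-c_i)w(y)p(x_{ii'},y)\,dy=0\quad\text{for all }i,i'.$$

Fix a tuple $(\theta,v,c_1,\ldots,c_m,w)$ satisfying (A.5). For each $i$, choose $l_i\le N$ attaining the maximum in (A.5) at $c=c_i$. We claim that for large $m$, uniformly over tuples, $\operatorname{Cov}Z\ge\sigma^2I$, where
$$\sigma=m^{-k-1/4}\ \text{ under (C2)},\qquad\sigma=e^{-C_1m}\ \text{ under (C3)}.$$
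Under (C2), each $Z_{ii'}$ contains a variable $\xi_{ml_i\nu}$ that enters no other coordinate. Its coefficient is at least $N^{-3}m^{-k-1/5}$ in modulus, which proves the claim.

Under (C3), let $\ell_{ii'}$ be the product Lagrange polynomials of the grid in the coordinates $\theta^Tx$ and $v^Tx$. They have degree less than $2m$, and
$$|\ell_{ii'}|_a\le\frac{(Cm)^{2m-2}}{(i-1)!\,(m-i)!\,(i'-1)!\,(m-i')!}\le e^{Cm}.$$
Adding $\ell_{ii'}(x)\psi_{l_i}(y)$ to $\Xi$ changes only $Z_{ii'}$, and changes it by at least $1/N$. So the linear part of $\xi\mapsto Z$ has a right inverse of norm at most $e^{C_1m}$, which again proves the claim.

We now discretize the tuples at mesh $\zeta$. Every $u$ in the unit ball of $C^k[-1,1]$, or of $|\cdot|_b$, is uniformly within $\zeta$ of $\mathcal P_L$, where $L=O(\zeta^{-1/k})$, or $L=O(\log(1/\zeta))$, respectively. Partition the tuples by $\theta,v,c_i$ to precision $\zeta$, and by $\langle w,P_l\rangle$, $l\le L$, to precision $\zeta/(L+1)^2$. Choose one tuple from each nonempty cell.

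The logarithm of the size of this net is $O((m+L)\log(L/\zeta))$. Within a cell, each coordinate of $Z$ varies by at most $C\|p\|_{\mathcal B}\zeta$. We apply (G1) with the following choices.

| Case | $t$ | $\zeta$ | Log size of net | Bound from (G1) |
|---|---|---|---|---|
| (C2) | $1/2$ | $m^{-k-1/2}$ | $O(m^{3/2}\log m)$ | $2^{-m^2}$ |
| (C3) | $e^{-m}$ | $e^{-(C_1+2)m}$ | $O(m^2)$ | $e^{-m^3}$ |

By the Borel–Cantelli lemma, almost surely $\max|Z_{ii'}|>t\sigma$ on the whole net for all large $m$. Since $\zeta=o(t\sigma)$, no tuple then has $Z=0$. ∎

### A.3. The linearized equation

Let $\mathcal V$ be the space of functions
$$f(x)\{q(\theta_0^Tx)+(z^Tx)g'(\theta_0^Tx)\},\qquad q\text{ continuous},\ z\in\mathbb R^d.$$
These represent first-order changes in the link and the index. Let $\mathcal V_m$ be the subspace in which $q$ is a polynomial of degree at most $m^{3/2}$.

**Lemma A.2.** *Assume (C2) with $k\ge16$. For almost every $p$ there is $c>0$ such that, whenever $\int\delta=0$ and $\|\delta\|_2\le1$,*
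$$\operatorname{dist}_\infty(A\delta,\mathcal V)\ge c\|\delta\|_*^{1+20/(k-15)}.$$

*Proof:* Put $s_l(\delta)=\max_{i\le l}\{|\langle\delta,\psi_i\rangle|+|\langle y\delta,\psi_i\rangle|\}$. By periodic extension, each $u\in C^k$ orthogonal to $\mathcal P_1$ has an expansion $\sum u_l\psi_l$ with $|u_l|\le C\|u\|_{C^k}l^{-k}$. The first term of (3.1) contributes an element of $\mathcal V$ to $A\delta$. Hence
$$\operatorname{dist}_\infty(A\delta,\mathcal V)\le C\|e\|_{\mathcal B}\sum_ll^{-k}s_l(\delta).\tag{A.6}$$
The same expansion and the identity
$$2P_1=5yP_2-3P_3\tag{A.7}$$
give $\|\delta\|_*\le C\sum_ll^{-k}s_l(\delta)$ when $\int\delta=0$.

Let $\mathcal S_m$ be the set of $\delta\in L^2$ with $s_m(\delta)=1$ and $s_l(\delta)\le(2l/m)^{k-15}$ for all $l\ge m$. Discretize $\langle\delta,\psi_l\rangle$ and $\langle y\delta,\psi_l\rangle$, $l\le m^{3/2}$, to precision $m^{-k-6}$. This gives a net in $\mathcal S_m$ of log size $O(m^{3/2}\log m)$. Moreover,
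$$\sum_{l>m^{3/2}}l^{-k}(2l/m)^{k-15}\le Cm^{-k-6}.$$
By (A.6), the distance to $\mathcal V$ therefore varies by at most $C\|e\|_{\mathcal B}m^{-k-6}$ within a cell.

Fix $\delta\in\mathcal S_m$ and an index $l\le m$ attaining $s_m(\delta)$. Use the grid with $\theta=\theta_0$. The values $\gamma_i=\gamma(x_{ii'})$ are $c/m$-separated, so
$$|\langle y\delta,\psi_l\rangle-\gamma_i\langle\delta,\psi_l\rangle|\ge c/m$$
for all but at most one $i$. By (A.3), for large $m$ the covariance of $(A\delta(x_{ii'}))_{i,i'}$ has $m(m-1)$ eigenvalues at least $m^{-2k-8}$. The restriction of $\mathcal V$ to the grid has dimension at most $m+d$. Thus (G2) gives
$$\mathbb P\{\operatorname{dist}_\infty(A\delta,\mathcal V)\le m^{-k-5}/2\}\le2^{-(m^2-2m-d)}.$$
A union bound and the Borel–Cantelli lemma yield a finite $m_0$ such that the distance is at least $m^{-k-5}/4$ on all of $\mathcal S_m$, for every dyadic $m\ge m_0$.

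Now let $\delta\ne0$ be as in the statement. Let $\kappa$ be the maximum of $m^{15-k}s_m(\delta)$ over dyadic $m\ge m_0$, and let $m$ attain it. Then $\delta/s_m(\delta)\in\mathcal S_m$ and $\|\delta\|_*\le C\kappa$. Also $m^{k-15}\le C/\kappa$, because $s_m(\delta)\le C$. Consequently
$$\operatorname{dist}_\infty(A\delta,\mathcal V)\ge\kappa m^{-20}/4\ge c\kappa^{1+20/(k-15)}.\qquad∎$$

For the analytic case we first need a deterministic bound.

**Lemma A.3.** *Let $\omega\in\mathbb R^q$ be a unit vector and $r>0$. Let $\varphi$ be a nonconstant power series with radius of convergence greater than $\sqrt q\,e^r$. There is $C$ such that for all large $m$, all $|c_1|+|c_2|=1$ and all $u\in\mathcal P_{m-\lceil\sqrt m\rceil}$,*
$$\big|\Pi_m\{(c_1-c_2\varphi_\omega)u\}\big|_r\ge m^{-C}|u|_r.$$

*Proof:* Let $E_r=\{(z+z^{-1})/2:1\le|z|\le e^r\}$. For $u\in\mathcal P_m$,
$$\sup_{E_r^q}|u|\le|u|_r\le Cm^{2q}\sup_{E_r^q}|u|.$$
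The first inequality follows from $|P_l|\le e^{rl}$ on $E_r$. For the second, apply Cauchy's estimate to the Chebyshev coefficients of $u$. The $i$th Chebyshev polynomial has inner product zero with $P_l$ when $i<l$, and of modulus at most one otherwise.

Take $|u|_r=1$ and $\psi=c_1-c_2\varphi_\omega$. Choose $z\in E_r^q$ with $|u(z)|\ge m^{-C}$. On $E_{r+1/m}^q$, which contains a ball of radius $c/m$ about $z$, we have $|u|\le3$. By Cauchy's estimate, there is $C'$ such that $|u(z+\zeta\omega)|\ge m^{-C}/2$ for $|\zeta|\le m^{-C'}$.

The function $\zeta\mapsto\psi(z+\zeta\omega)$ is not identically zero. By compactness in $(z,c_1,c_2)$, one of its first $N$ Taylor coefficients has modulus at least $c$, with $N$ and $c$ fixed. Another application of Cauchy's estimate gives a point of $E_{r+1/m}^q$ at which $|\psi u|\ge m^{-C''}$.

Let $\bar\psi$ be obtained by truncating $\varphi$ at degree $\lceil\sqrt m\rceil$. Then $|\psi-\bar\psi|_{r'}\le Ce^{-c\sqrt m}$ for some $r'>r$. Since $\bar\psi u\in\mathcal P_m$,
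$$3|\bar\psi u|_r\ge|\bar\psi u|_{r+1/m}\ge m^{-C''}/2.$$
Finally, $|\Pi_m(\psi u)-\bar\psi u|_r\le Ce^{-c\sqrt m}$. ∎

**Lemma A.4.** *Assume (C3), and put $L_m^\pm=\lfloor(1\pm m^{-1/4})m^d/d!\rfloor$. For almost every $p$ and all large $m$, the following hold.*

*(i) If $\delta\in\mathcal P_{L_m^-}$, $\int\delta=0$ and $u\in\mathcal V_m$, then $|\Pi_m(A\delta-u)|_a\ge e^{-\sqrt m}\|\delta\|_*$.*

*(ii) For every $u\in\mathcal P_m$ there is $\delta\in\mathcal P_{L_m^+}$ with $\Pi_mA\delta=u$ and $\|\delta\|_*\le e^{\sqrt m}|u|_a$.*

*Proof:* (i) Write $L=L_m^-$ and fix $\delta$ with $\|\delta\|_*=1$. By (A.7), some $2\le l\le L$ satisfies
$$e^{-bl}\{|\langle y\delta,P_l\rangle|+|\langle\delta,P_l\rangle|\}\ge c.$$
For this $l$, the variables $\xi_{jl}$ with $|j|\le m-\lceil\sqrt m\rceil$ contribute to $A\delta$ the term
$$e^{-bl}l^{-2}\{\langle y\delta,P_l\rangle-\langle\delta,P_l\rangle\gamma\}\sum_je^{-a|j|}(1+|j|)^{-d-1}\xi_{jl}P_j.$$
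Identify $u\in\mathcal P_m$ with the vector $(e^{a|j|}u_j)_j$, whose $\ell^1$ norm is $|u|_a$. By Lemma A.3, the linear map from these variables to $\Pi_mA\delta$ has least singular value at least $m^{-C}$. The remaining variables only increase the covariance. Hence (G2) gives
$$\mathbb P\Big\{\inf_{u\in\mathcal V_m}|\Pi_m(A\delta-u)|_a\le2e^{-\sqrt m}\Big\}\le(2m^Ce^{-\sqrt m})^J,$$
where, because $d\ge2$,
$$J=\binom{m-\lceil\sqrt m\rceil+d}{d}-\dim\mathcal V_m=\frac{m^d}{d!}\{1+O(m^{-1/2})\}.$$

The unit sphere of these $\delta$ has a net of mesh $e^{-\sqrt m}/m$ with at most $(3me^{\sqrt m})^L$ points. Since $J-L\ge cm^{d-1/4}$, the union bound is at most
$$\exp\{-cm^{d+1/4}+Cm^d\log m\},$$
which is summable. The Borel–Cantelli lemma and (A.2) prove (i).

(ii) Now write $L=L_m^+$, and let
$$A^*\phi(y)=\int\phi(x)\{y-\gamma(x)\}p(x,y)\,dx.$$
As in (A.2), $|A^*\phi|_b\le C|\phi|_a^*$. By finite-dimensional duality, it suffices to prove
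$$|\Pi_LA^*\phi|_b\ge e^{-\sqrt m}|\phi|_a^*\quad\text{for all }\phi\in\mathcal P_m.$$

Fix $\phi$ with $|\phi|_a^*=1$, attained at $j$. The variables $\xi_{jl}$ with $2\le l\le L-\lceil\sqrt L\rceil$ contribute to $A^*\phi$ the term
$$e^{-a|j|}(1+|j|)^{-d-1}\{\langle\phi,P_j\rangle y-\langle\gamma\phi,P_j\rangle\}\sum_le^{-bl}l^{-2}\xi_{jl}P_l.$$
Apply Lemma A.3 with $q=1$, $\varphi(s)=s$, $r=b$ and degree $L$. Then (G2) bounds the probability of $|\Pi_LA^*\phi|_b\le2e^{-\sqrt m}$ by $(2m^Ce^{-\sqrt m})^J$, where $J=L-\lceil\sqrt L\rceil-1$.

The sphere of $\phi$ lies in dimension $\binom{m+d}{d}$, and $J-\binom{m+d}{d}\ge cm^{d-1/4}$. The net argument of (i) completes the proof. ∎

### A.4. Stability of the nonlinear equation

**Lemma A.5.** *If $u\in\mathcal P_N$, $N\ge1$, $h$ is measurable, and $\theta,v$ are orthonormal, then*
$$\|\partial_vu\|_\infty\le C_dN^{2d+2}\|u-h_\theta\|_1.$$

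*Proof:* Let $S=\|\partial_vu\|_\infty>0$. By Markov's inequality, $\mathfrak X$ contains a ball of radius $2s$, with $s=c/N^2$, on which $\partial_vu$ has constant sign and modulus at least $S/2$. On the concentric ball of radius $s$, we have $|u(x+sv)-u(x)|\ge sS/2$, whereas $h_\theta(x+sv)=h_\theta(x)$. Integration gives $cs^{d+1}S\le2\|u-h_\theta\|_1$. ∎

Let $\mathcal W$ be a weakly compact subset of $L^2[-1,1]$ that does not contain $0$. Define
$$\Omega(\eta)=\sup\{D(\theta,\theta_0)+\|h_\theta-\gamma\|_1\},$$
where the supremum is over unit $\theta$, measurable $|h|\le1$ and $w\in\mathcal W$ with $\|R(\theta,h,w)\|_1\le\eta$. An empty supremum is zero.

**Proposition A.1.** *For almost every $p$ and every such $\mathcal W$, we have $\Omega(\eta)\to0$ as $\eta\to0$. Under (C2), $\Omega(\eta)=O(\eta^{1-C_d/k})$. Under (C3),*
$$\Omega(\eta)\le\eta\exp\Big\{(a+o(1))\Big(\frac{d!}{b}\log\frac1\eta\Big)^{1/d}\Big\}.$$

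*Proof: Step 1: localization.* Consider any sequence of admissible triples with $\eta\to0$. Along a subsequence, $\theta$ converges, $w$ converges weakly in $L^2$, and $h$ converges weak-* in $L^\infty(\mathbb R)$. Then $Bw$ and $B(yw)$ converge uniformly. Also $h_\theta$ converges weak-* to the corresponding limit function, because rotations act continuously on $L^1(\mathbb R^d)$.

The limit triple has $R=0$. By Lemma A.1 its weight is constant, and this constant is nonzero since $0\notin\mathcal W$. Its regression function is therefore $\gamma$. As $\gamma$ is not constant, its index is $\pm\theta_0$.

It follows that, uniformly over admissible triples as $\eta\to0$, $|\int w|$ stays bounded away from zero and $D(\theta,\theta_0)\to0$. Dividing $w$ by its integral, we may assume
$$w=1+\delta,\qquad\int\delta=0,\qquad\|\delta\|_2\le C,\qquad\|R\|_1\le C\eta,$$
with $\rho:=\max\{\|\delta\|_*,\eta\}\to0$. Choose the sign of $\theta$ so that $\theta^T\theta_0\ge0$.

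Put $F=A\delta/f$ and $\varepsilon=\eta+\rho^2$. Dividing (A.1) by $f+B\delta$ and using (A.2), we obtain
$$\|h_\theta-\gamma\|_1\le C\rho,\qquad\|\gamma+F-h_\theta\|_1\le C\varepsilon.\tag{A.8}$$
This proves $\Omega(\eta)\to0$. Under (C2) we may now suppose that $k$ exceeds any given constant depending on $d$, since otherwise the claimed bound is trivial after enlarging $C_d$.

*Step 2: elimination of the link.* Let $\Lambda=\rho^{-1/k}$ under (C2) and $\Lambda=\log(1/\rho)$ under (C3). Write $\lesssim$ for an inequality up to a factor $C\Lambda^{C_d}$.

Both $F$ and $\gamma$ have polynomial approximants of degree $\lceil\Lambda^3\rceil$ with $C^1$ error $O(\rho^2)$. Let $Q_\theta=I-\theta\theta^T$. Markov's inequality, Lemma A.5 and (A.8) give
$$\|\nabla F\|_\infty\lesssim\rho,\qquad\|Q_\theta\nabla(\gamma+F)\|_\infty\lesssim\varepsilon.$$
With $z=Q_\theta\theta_0$, we have $Q_\theta\nabla\gamma=z\,g'(\theta_0^Tx)$. Evaluating at $x_0$ yields
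$$\|\theta-\theta_0\|\le\sqrt2\|z\|\lesssim\rho.\tag{A.9}$$

Set $\Psi=F+(z^Tx)g'(\theta_0^Tx)$. Then $\|\nabla\Psi\|_\infty\lesssim\rho$, and
$$Q_\theta\nabla\Psi=Q_\theta\nabla(\gamma+F)+(z^Tx)g''(\theta_0^Tx)z.$$
Together with (A.9), this gives $\|Q_{\theta_0}\nabla\Psi\|_\infty\lesssim\varepsilon$.

Let $\varsigma=\operatorname{sign}(\theta_0)/\sum_i|\theta_{0i}|$. For $x\in\mathfrak X$, the point $(\theta_0^Tx)\varsigma$ lies in $\mathfrak X$ and has the same index value as $x$. Integrating along the segment between these two points gives
$$\Big\|A\delta-f\big\{\Psi((\theta_0^Tx)\varsigma)-(z^Tx)g'(\theta_0^Tx)\big\}\Big\|_\infty\lesssim\varepsilon.\tag{A.10}$$

*Step 3: the case (C2).* If $\|\delta\|_*\ge\eta$, Lemma A.2 and (A.10) give $\rho^{1+C_d/k}\le C(\eta+\rho^2)$. For $k>C_d$, the last term is absorbed on the left. Hence $\rho\le C\eta^{1-C_d/k}$, which also holds if $\|\delta\|_*<\eta$. The claim follows from (A.8) and (A.9), after enlarging $C_d$.

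*Step 4: the case (C3).* Let $m$ be the least positive integer with $bL_m^-\ge\log(1/\rho)+m$. Then
$$m\sim\{d!\log(1/\rho)/b\}^{1/d}.$$
By (A.2) and (A.9), the function $s\mapsto\Psi(s\varsigma)$ is holomorphic and of size $\lesssim\rho$ on a fixed complex neighbourhood of the range of $\theta_0^Tx$. Approximating it by a polynomial in (A.10), we find $u\in\mathcal V_m$ with
$$\|A\delta-u\|_\infty\le m^C\big(\eta+\rho^2+\rho e^{-cm^{3/2}}\big).$$

We have $\|\delta-\Pi_{L_m^-}\delta\|_*\le C\rho e^{-m}$. Also $|\Pi_m\phi|_a\le(2m+1)^{2d}e^{am}\|\phi\|_\infty$ for every bounded $\phi$. Applying Lemma A.4(i) to $\Pi_{L_m^-}\delta$ and using (A.2), we get
$$\|\delta\|_*\le Ce^{\sqrt m}\Big\{\rho e^{-m}+m^Ce^{am}\big(\eta+\rho^2+\rho e^{-cm^{3/2}}\big)\Big\}.$$
Since $\rho\le e^{-cm^d}$ and $d\ge2$, every term on the right except the one containing $\eta$ is $o(\rho)$. Thus $\rho\le\eta e^{(a+o(1))m}$. The claim follows from $\rho\ge\eta$, (A.8) and (A.9). ∎

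### A.5. Proofs of Theorems 3.1–3.3

*Proof of Theorem 3.1:* If $H_1^*=H^*$, then $H_1$ has density $wp$ with $w\propto\pi/\pi_1$. Since $p$ is bounded below, $w\in L^1$. The mean restriction for $H_1$ says that $R(\theta_1,g_1,w)=0$. By Lemma A.1, $w$ is constant. Hence $H_1=H$ and $g_1(\theta_1^Tx)=\gamma(x)$ a.e. Since $\gamma$ is not constant, $\theta_1=\pm\theta_0$. ∎

*Proof of Theorem 3.2 and Theorem 3.3(i):* Let $\Delta_n$ be the Euclidean norm of the vector of centred sample means of an orthonormal basis of $\mathcal P_{4K}$ in $(x,y)$. The observed density is bounded, so $\mathbb E\Delta_n^2\le CK^{d+1}/n$. We work on the event $\Delta_n\le\sqrt{\lambda_n}$, whose probability tends to one.

Write the first term of (2.1) as $\Gamma_n(\theta,h,w)^2$, with $\Gamma_n\ge0$. For $\phi\in\mathcal P_{2K}$ with $\|\phi\|_2=1$, the polynomial $\phi(x)(y-h_\theta(x))w(y)$ has degree at most $4K$ and $L^2$ norm at most $2\|w\|_2$. Therefore, uniformly over the constraint set,
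$$\big|\Gamma_n(\theta,h,w)-\alpha^{-1}\|\Pi_{2K}R(\theta,h,\pi w)\|_2\big|\le2\sqrt{\lambda_n}\|w\|_2.\tag{A.11}$$

With either choice of $K$, there are polynomials $p_K\in\mathcal P_{K-1}$ and $g_K\in\mathcal P_K$ that approximate $p$ and $g$ with uniform error $O(\sqrt{\lambda_n})$. By (C1), $|g_K(\theta_0^Tx)|\le1$ on $\mathfrak X$ for large $n$. Replacing $p$ by $p_K$ turns $R$ into an element of $\mathcal P_{2K}$, so
$$\|(I-\Pi_{2K})R(\theta,h,\pi w)\|_2\le C\sqrt{\lambda_n}\|w\|_2.\tag{A.12}$$

Let $w_K$ be the projection of $1/\pi$ onto $\mathcal P_K$ in $L^2(\pi\,dy)$. By (C4), $w_K\to1/\pi$ in $L^2$. Moreover, $\pi w_K-1$ is orthogonal to $\mathcal P_K$ in $L^2(dy)$. Hence
$$R(\theta_0,g,\pi w_K)=\int(y-\gamma)(\pi w_K-1)(p-p_K)\,dy=O(\sqrt{\lambda_n}).$$
The triple $(\theta_0,g_K,w_K/\int w_K)$ and (A.11) show that $\min M_n\le C\lambda_n$. The penalty then gives $\|\hat w_n\|_2\le C$. By (A.11) and (A.12),
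$$\|R(\hat\theta_n,\hat g_n,\pi\hat w_n)\|_2\le C\sqrt{\lambda_n}.$$

Now apply Proposition A.1 with
$$\mathcal W=\{u:\|u\|_2\le C,\ \langle u,1/\pi\rangle=1\},$$
setting $\hat g_n$ to zero outside the range of $\hat\theta_n^Tx$. Under (C2), $\sqrt{\lambda_n}=O(n^{-k/(2k+d+2)})$, which proves Theorem 3.2. Under (C3), $\sqrt{\lambda_n}=O(n^{-1/2}\log^{d+2}n)$. Thus, for every $c>c_0$,
$$\mathbb P\{D(\hat\theta_n,\theta_0)+\|\hat\gamma_n-\gamma\|_1>r_n(c)/2\}\to0.$$
For $S_1\in\mathcal N_n$ and any event $E$, the Cauchy–Schwarz inequality gives $\mathbb P_1(E)^2\le(1+1/n)^n\mathbb P(E)$. So the last convergence also holds uniformly under $\mathbb P_1$.

It remains to compare the parameters. The densities of $H_1^*$ and $H^*$ differ by at most $n^{-1/2}$ in $L^1$. The mean restriction for $S_1$ therefore implies
$$\|R(\theta_1,g_1,\pi/\pi_1)\|_1\le4/(\tau\sqrt n).$$
Proposition A.1 with $\mathcal W=\{w:\tau\le w\le2/\tau\}$ gives $D(\theta_1,\theta_0)+\|\gamma_1-\gamma\|_1\le r_n(c)/2$ for large $n$, uniformly on $\mathcal N_n$. The triangle inequality proves Theorem 3.3(i). ∎

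*Proof of Theorem 3.3(ii) and (iii):* Fix $c<c_1<c_0$ and a unit vector $v\perp\theta_0$. Put
$$m=\lfloor c_1(\log n)^{1/d}/a\rfloor,\qquad L=L_m^+,\qquad t=n^{-1/2}e^{am-2\sqrt m}.$$
Then $t/r_n(c)\to\infty$.

The function $\Phi(x)=f(x)g'(\theta_0^Tx)v^Tx$ has $|\Phi|_a<\infty$. By Lemma A.4(ii), there is $\delta\in\mathcal P_L$ with $\Pi_mA\delta=\Pi_m\Phi$ and $\|\delta\|_*\le Ce^{\sqrt m}$. By (A.2),
$$\|A\delta-\Phi\|_\infty\le e^{-am}|A\delta-\Phi|_a\le Ce^{-am+\sqrt m}.$$
Since $bL\sim\frac12(c_1/c_0)^d\log n$, we also have
$$t(\|\delta\|_\infty+\|\delta'\|_\infty)\le CtL^4e^{bL+\sqrt m}\to0.\tag{A.13}$$

Let $\theta_t=\theta_0\cos t+v\sin t$, $\gamma_t(x)=g(\theta_t^Tx)$ and $R_t=R(\theta_t,g,1+t\delta)$. A Taylor expansion in (A.1) gives, uniformly in $x$,
$$R_t=t(A\delta-\Phi)+O(t^2e^{\sqrt m})=o(n^{-1/2}).$$
Define
$$p_t(x,y)\propto\{1+t\delta(y)\}p(x,y)-3yR_t(x),\qquad\pi_t(y)=\frac{1-t\|\delta\|_\infty}{1+t\delta(y)}\,\pi(y).$$
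For large $n$, $p_t$ is a positive density and $\tau/2\le\pi_t\le1$. Because $\int3y(y-\gamma_t)\,dy=1$, we have $\int(y-\gamma_t)p_t\,dy=0$. Thus $p_t$ satisfies (1.1) exactly, with index $\theta_t$ and link $g$.

Its observed density is proportional to
$$\pi p\,\Big\{1-\frac{3yR_t}{(1+t\delta)p}\Big\}=\pi p\,\{1+o(n^{-1/2})\},$$
uniformly on the cube. The $\chi^2$ divergence from $H^*$ is therefore $o(1/n)$. The new structure belongs to $\mathcal N_n$, and the total variation distance between the two sample laws tends to zero.

On the other hand, $D(\theta_t,\theta_0)$ and $\|\gamma_t-\gamma\|_1$ are of exact order $t$, so both exceed $2r_n(c)$ for large $n$. No estimate can be within $r_n(c)$ of both parameter values. The two error probabilities thus sum to at least $1-o(1)$, which proves (ii).

For (iii), suppose first that $T$ is recorded. Under the alternative, give $T$ the same conditional law, given $(X,Y)$ and $T\le Y$, as under the original structure, and set $T=Y+1$ for unselected units. The likelihood ratio is then unchanged.

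Suppose next that $\pi\in C^1$ and $\min\pi'>0$. By (A.13), $\pi_t$ is increasing for large $n$. Hence both $\pi$ and $\pi_t$ arise from independent truncation variables, and the same two structures prove the bound. ∎

**Remark A.1.** If $c_1<2^{-1/d}c_0$, then $t|\delta|_b\le CtL^2e^{2bL+\sqrt m}\to0$ and $|R_t|_a\to0$. In that case $p_t\to p$ in $\mathcal B$. Restricting the alternatives to a small analytic neighbourhood can therefore change the constant, but not the form of the rate.
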